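# Families of Optimal Domains with Positive Shape Hessian in Compact Gradient Tracking

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49Q10, 49K40, 58K05, 28A78.

*Key words and phrases.* Shape Hessian, gradient tracking, nonuniqueness, Morse–Sard theorem, Hausdorff dimension.

**Abstract.** We study gradient tracking on a fixed compact set for the Dirichlet problem of the Poisson equation, among star-shaped domains in $\mathbb R^n$. At a stationary domain whose boundary flux is nonzero almost everywhere, the shape Hessian is known to be positive unless one exceptional direction is admissible. We determine how much uniqueness this positivity gives. The domains in question are global minimizers, and their states differ by constants. If the boundaries and the Dirichlet data are of class $C^{2,\alpha}$ and the source is of class $C^{0,\alpha}$, $0<\alpha<1$, these constants form a set of Hausdorff dimension at most $\min\{1,(n+1+\alpha)/(2+\alpha)^2\}$. This bound is sharp. Data with a whole arc of such minimizers, each with positive Hessian, exist if and only if $n-1>(1+\alpha)(2+\alpha)$.

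The upper bound follows from a Morse–Sard theorem for critical points on smooth level surfaces. The lower bound comes from self-affine examples. We also obtain the sharp dimension for every higher noninteger order of smoothness.

## Introduction

In magnetostatics and potential flow, the quantity to be designed is a field rather than its potential. This leads to the problem of finding a domain $\Omega$ which minimizes
$$J(\Omega)=\frac12\int_B\|\nabla u-\nabla u_d\|^2\,dx,$$
where $B\subset\Omega$ is fixed, $-\Delta u=f$ in $\Omega$, and $u=g$ on $\partial\Omega$. Eppler and Harbrecht [6] analyzed this problem for star-shaped $C^{2,\alpha}$-domains in two and three dimensions. They proved that the shape Hessian at a stationary domain is compact. They also proved that it is positive, provided that the flux of $u-g$ is nonzero almost everywhere and one exceptional direction does not belong to $H^{1/2}$ [6, Lemma 1.3]. We call a stationary domain with these two properties *positive*.

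The exceptional direction adds a constant to the state. When it is admissible, it can generate a connected family of minimizers, such as the discs in [6, Example 1.4]. We ask about the converse: must a connected family of minimizers produce a null direction of the Hessian, and how large can a family of positive domains be? A differentiable family has its tangent as a null direction. For other families, the second order theory of [4, 5, 7] gives no answer, because it requires coercivity.

Let $s>2$ be a noninteger, let $f$ be of class $C^{s-2}$, and let $g$ and the star-shaped boundaries be of class $C^s$. Positive domains turn out to be global minimizers whose states differ by constants, which we call offsets. We prove that the supremum, over all data, of the Hausdorff dimension of their set of offsets is $\min\{1,d\}$, where
$$d=\max\Big\{\frac{s+n-1}{s^2},\ \frac{n-1}{3s}\Big\}.\tag{0.1}$$
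For $s=2+\alpha<3$, an arc of positive domains exists for suitable data exactly when $n-1>(1+\alpha)(2+\alpha)$. Thus there is no such arc in the dimensions treated in [6], while there is one for $n=4$ and $\alpha<(\sqrt{13}-3)/2$. In three dimensions the threshold is $s=2$: for every $\alpha<1$ there are $C^{1,\alpha}$ Dirichlet data with an arc of $C^{1,\alpha}$-minimizers along which the second variation is positive.

The offsets are, up to one exception, critical values of a function of class $C^s$. The closest earlier results are therefore the theorem of Morse and Sard [11, 12] and its refinements by Yomdin [15], Bates [3] and Moreira [10]. They bound the dimension of the critical values by $n/s$. This cannot be improved for general functions, and it says nothing for $n=3$ and $s<3$. Our gain comes from the fact that each critical point lies on a smooth level surface. Relations between level sets and Sard-type properties are studied in [1], but we know of no earlier estimate which takes the smoothness of the level surfaces as its hypothesis. We borrow the use of density points from Bates [3], and our examples build on the iterative scheme of Whitney [14].

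Section 1 identifies the optimal boundaries with level surfaces of one function. Section 2 contains the Morse–Sard theorem and the resulting upper bound. In Section 3 we construct the matching examples.

Throughout, $n\ge2$ and $m:=n-1$. For $s=j+\alpha$ with an integer $j$ and $0<\alpha<1$, we write $C^s$ for $C^{j,\alpha}$. Lebesgue outer measure, Hausdorff measure and Hausdorff dimension are denoted by $|\cdot|$, $\mathcal H^d$ and $\dim$. We write $a\lesssim b$ if $a/b$ is bounded uniformly in the varying quantities, and $a\sim b$ if also $b\lesssim a$.

## 1. Analyzing the Set of Optimal Domains

**1.1. The Tracking Problem.** Let $s>2$ be a noninteger and $D$ an open ball about the origin. Let $B\subset D$ be the closure of a Lipschitz domain, and let $f\in C^{s-2}(\overline D)$, $g\in C^s(\overline D)$, $u_d\in H^1(B)$. With $\mathbb S$ the unit sphere, a domain is *admissible* if
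$$\Omega=\{\rho\hat x:\hat x\in\mathbb S,\ 0\le\rho<r(\hat x)\},\qquad 0<r\in C^s(\mathbb S),\qquad B\subset\Omega\subset\subset D.$$
We put $\Gamma=\partial\Omega$. The state $u=u_\Omega$ solves $-\Delta u=f$ in $\Omega$ and $u=g$ on $\Gamma$. It belongs to $C^s(\overline\Omega)$ by Schauder theory [8]. A global minimizer of $J$ among admissible domains is called *optimal*. The *flux* and the *offset* of $\Omega$ are
$$\omega(\hat x)=\partial_\rho(u-g)\big(r(\hat x)\hat x\big),\qquad c(\Omega)=\frac1{|B|}\int_B(u-u_d)\,dx.$$
The flux belongs to $C^{s-1}(\mathbb S)$. It equals the normal derivative of $u-g$ up to a positive $C^1$-factor.

For the perturbation $r+\varepsilon\,dr$ with $dr\in C^s(\mathbb S)$, the local shape derivative $du[dr]$ is the harmonic function in $\Omega$ with boundary values $-\omega\,dr$, and
$$\nabla J(\Omega)[dr]=\int_B\langle\nabla(u-u_d),\nabla du[dr]\rangle\,dx.\tag{1.1}$$
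This holds in every dimension, see [6, 13]. The domain is *stationary* if (1.1) vanishes for all $dr$.

**Lemma 1.1.** *Let $\Omega^\star$ be stationary, with state $u^\star$ and with $\omega\ne0$ almost everywhere. Then every admissible $\Omega$ satisfies*
$$J(\Omega)=J(\Omega^\star)+\frac12\int_B\|\nabla(u_\Omega-u^\star)\|^2\,dx.\tag{1.2}$$

*Proof.* Put $\Lambda(v)=\int_B\langle\nabla(u^\star-u_d),\nabla v\rangle\,dx$. The functions $\omega\,dr$ are dense in $L^2(\mathbb S)$, and harmonic extension is continuous from $L^2(\Gamma^\star)$ to $C^1(B)$. By (1.1), $\Lambda$ therefore vanishes on all harmonic polynomials.

The function $u_\Omega-u^\star$ is harmonic in $\Omega\cap\Omega^\star$, a bounded open set with connected complement. On such a set, every harmonic function is a locally uniform limit of harmonic polynomials (Runge's theorem, see [2]). Hence $\Lambda(u_\Omega-u^\star)=0$, and (1.2) follows by expanding the square. □

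In particular, $\Omega^\star$ is optimal, and we recover the formula
$$\nabla^2J(\Omega^\star)[dr,dr]=\int_B\|\nabla du[dr]\|^2\,dx\tag{1.3}$$
from [6]. This form vanishes exactly when $\omega\,dr$ is constant. Thus the exceptional direction is $1/\omega$, and the Hessian is positive on $H^{1/2}(\mathbb S)$ if and only if $1/\omega\notin H^{1/2}(\mathbb S)$.

**Definition 1.2.** A stationary domain is *positive* if $\omega\ne0$ almost everywhere and $1/\omega\notin H^{1/2}(\mathbb S)$. The set of offsets of all positive domains is denoted by $\mathcal C$.

The flux of a positive domain has a zero, since otherwise $1/\omega\in C^1(\mathbb S)$.

**1.2. Optimal Boundaries as Level Surfaces.** In this subsection we suppose that a positive domain exists. Let $G$ be the union of all optimal domains.

**Lemma 1.3.** *There is one function $w$, defined on the union of the closures of the optimal domains, such that*
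$$w=g-u_\Omega+c(\Omega)\quad\text{on }\overline\Omega$$
*for every optimal $\Omega$. In particular, $w\in C^s_{\rm loc}(G)$, and on $\Gamma$ we have $w=c(\Omega)$ and $\partial_\rho w=-\omega$. All optimal domains with $\Gamma\not\subset G$ have the same offset.*

*Proof.* Let $\Omega_1,\Omega_2$ be optimal. By (1.2), the two functions $u_{\Omega_i}-c(\Omega_i)$ agree on $B$. Their difference is harmonic in the connected set $\Omega_1\cap\Omega_2$. Hence it vanishes on the closure of this set, which is $\overline\Omega_1\cap\overline\Omega_2$. So $w$ is well defined.

If the offsets differ, then $\Gamma_1$ and $\Gamma_2$ are disjoint. Since $\mathbb S$ is connected, one radial function is then everywhere smaller than the other. The corresponding boundary lies in $G$. □

**Lemma 1.4.** *Suppose that $\mathcal C$ has empty interior. Then a family of positive domains whose radial functions form a connected subset of $C(\mathbb S)$ has at most one member.*

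*Proof.* For fixed $\hat x$, the offset $w(r(\hat x)\hat x)$ depends continuously on $r$. It is therefore constant on the family. Suppose that two members satisfy $r_1<r_2$ on a nonempty open set $O\subset\mathbb S$. For $\hat x\in O$, connectedness shows that every number in $[r_1(\hat x),r_2(\hat x)]$ equals $r(\hat x)$ for some member. Thus $w$ is constant on the corresponding radial segment. The flux of the second member then vanishes on $O$, a contradiction. □

**1.3. Positivity and Local Uniqueness.** A positive domain is isolated if its flux does not vanish to high order.

**Proposition 1.5.** *Let $\Omega^\star$ be positive. Assume that $\max|\omega|\gtrsim\varrho^s$ on every spherical cap of radius $\varrho\le1$. Then $\Omega^\star$ is the only optimal domain in a $C^s$-neighbourhood of its radial function $r^\star$.*

*Proof.* Let $r^\star+\gamma$ describe an optimal domain $\Omega$, where $\varepsilon=\|\gamma\|_{C^s}>0$ is small. Put $h=\|\gamma\|_\infty$. The Schauder estimates bound $w$ in $C^2$ on both domains, uniformly in $\gamma$. Taylor's formula along rays gives
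$$c(\Omega)-c(\Omega^\star)=-\omega\gamma+O(h^2)\quad\text{on }\mathbb S.$$
Evaluating at a zero of $\omega$ shows that the left side is $O(h^2)$. Hence $|\omega\gamma|\lesssim h^2$ everywhere. By interpolation, $\|\nabla\gamma\|_\infty\lesssim h^{1-1/s}\varepsilon^{1/s}$, so $|\gamma|\ge h/2$ on a cap of radius $\sim(h/\varepsilon)^{1/s}$. On this cap $|\omega|\lesssim h$. The assumption yields $h/\varepsilon\lesssim h$, which is false for small $\varepsilon$. □

Without such an assumption, uniqueness fails even for smooth data.

**Example 1.6.** Choose $b_j\in C^\infty(\mathbb S)$, $j\ge1$, positive where $1/(j+1)<\hat x_1<1/j$ and zero elsewhere, with $\|b_j\|_{C^j}\le2^{-j}$. Put $\beta_j(\hat x)=b_j(\hat x)-b_j(-\hat x)$. Let $\zeta$ be smooth, with $\zeta(\rho)=0$ for $\rho\le1$ and $\zeta(\rho)=1$ for $\rho\ge2$. Let $B$ and $D$ be the balls of radii $1$ and $4$, and set
$$f=0,\qquad u_d=0,\qquad g(\rho\hat x)=\zeta(\rho)\Big((\rho-3)^2-\sum_j\beta_j(\hat x)^2\Big).$$
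For every choice of signs, the domain given by $r=3+\sum_j\pm\beta_j$ has the state $u=0$. Its flux $-2(r-3)$ is nonzero almost everywhere and has zeros of infinite order, so $1/\omega\notin L^2$. We obtain a Cantor set of positive domains. They all have the same volume, since the $\beta_j$ are odd and are nonzero on disjoint sets. Hence neither a volume constraint nor tracking in the full $H^1(B)$-norm, the two devices discussed in [6, Section 3], separates them.

All these domains have the same offset. By Lemma 1.4, a connected family needs an interval of offsets, so we now estimate the size of $\mathcal C$.

## 2. Critical Values on Smooth Level Surfaces

**2.1. Reduction to Graphs.** Let $s,\sigma>1$ be nonintegers, $G\subset\mathbb R^n$ any open set, and $w\in C^s_{\rm loc}(G)$. Let $C_\sigma(w)$ be the set of values $w(z)$ such that $\nabla w(z)=0$ and $w$ is constant on some $C^\sigma$-hypersurface through $z$. We put
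$$d_1=\frac{\sigma+m}{s\sigma},\qquad d_2=\frac m{3\sigma}.\tag{2.1}$$

Given such a point $z$, choose a coordinate axis transversal to the hypersurface, and write points accordingly as $(x,y)\in\mathbb R^m\times\mathbb R$. The *order* of $z$ is the least integer $p$ with $1\le p<s$ and $\partial_y^pw(z)\ne0$. It is at least $2$. If there is no such $p$, we call $z$ *flat*.

We can choose an open ball $U\subset\mathbb R^m$ and an open interval $Y$, both with rational centre and radius, and an integer $M$ such that:

- $U\times Y\subset\subset G$, and $z\in U'\times Y$, where $U'$ is the concentric ball of half the radius;
- $w$ is constant on the graph of a function $r:U\to Y$ which passes through $z$ and satisfies $\|r\|_{C^\sigma(U)}\le M$;
- if $z$ has order $p$, then $|\partial_y^pw|\ge1/M$ on $U\times Y$.

There are countably many choices of the axis, the order, $U$, $Y$ and $M$. We fix one, let $C$ be the corresponding set of values, and allow all constants to depend on this choice. For each $c\in C$ we select a point $z_c=(x_c,y_c)$ and a function $r_c$ as above. Graphs with different values are disjoint, so the functions $r_c$ are totally ordered.

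**Lemma 2.1.** *Let $c,c'\in C$ and $0<h\le|r_{c'}(x_c)-r_c(x_c)|$. Then*
$$\big|\{x\in U:\ \|x-x_c\|\le h^{1/\sigma},\ |r_{c'}(x)-r_c(x)|\ge h/2\}\big|\gtrsim h^{m/\sigma}.$$

*Proof.* Let $\pi$ be the Taylor polynomial of degree $\lfloor\sigma\rfloor$ of $r_{c'}-r_c$ at $x_c$. Note that $h\le2M$. For a small constant $\kappa\le1$, the closed ball $V$ of radius $\varrho=\kappa h^{1/\sigma}$ about $x_c$ lies in $U$, and $|r_{c'}-r_c-\pi|\le h/4$ on $V$.

Put $a=\max_V|\pi|\ge h$. Equivalence of norms on polynomials gives $\|\nabla\pi\|\lesssim a/\varrho$ on $V$. Hence $|\pi|\ge3h/4$ on the intersection of $V$ with a ball of radius $\sim\varrho$ about a maximum point of $|\pi|$. This intersection has measure $\gtrsim\varrho^m$. □

We shall use the following covering lemma [9, Theorem 2.1]. Every family of closed intervals of positive, uniformly bounded length has a countable disjoint subfamily whose fivefold dilates cover the whole family.

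**2.2. Flat Critical Points.** We compare the increments of $w$ with the volume between the graphs.

**Lemma 2.2.** *In the flat case, $\mathcal H^{d_1}(C)=0$.*

*Proof.* Put $t(c)=\int_Ur_c\,dx$. Since the graphs are ordered, $t$ is injective, and $|t(c')-t(c)|$ is the volume of the layer between the two graphs. The set $T=t(C)$ is bounded. Let $\psi:T\to C$ be the inverse of $t$.

With $\gamma=|r_{c'}(x_c)-r_c(x_c)|$, Taylor's formula in $y$ and Lemma 2.1 give
$$|c'-c|\lesssim\gamma^s,\qquad\gamma^{1+m/\sigma}\lesssim|t(c')-t(c)|.\tag{2.2}$$
As $sd_1=1+m/\sigma$, it follows that $|\psi(t')-\psi(t)|^{d_1}\lesssim|t'-t|$. Consequently,
$$\mathcal H^{d_1}(\psi(T'))\lesssim|T'|\quad\text{for all }T'\subset T.\tag{2.3}$$
Define
$$\lambda(t)=\limsup_{T\ni t'\to t}\frac{|\psi(t')-\psi(t)|^{d_1}}{|t'-t|},$$
with $\lambda=0$ at isolated points. Given $\varepsilon>0$, let $T_i$ consist of those $t$ for which this quotient is at most $\varepsilon$ whenever $0<|t'-t|\le1/i$. Then $\mathcal H^{d_1}(\psi(T_i))\lesssim\varepsilon$. The sets $T_i$ increase, and their union contains $\{\lambda=0\}$. Since $\varepsilon$ is arbitrary, $\psi(\{\lambda=0\})$ is $\mathcal H^{d_1}$-null. By (2.3), it remains to show that $|\{\lambda>\varepsilon\}|=0$ for every $\varepsilon>0$.

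Let $F$ be the relatively closed subset of $U\times Y$ on which $\partial_y^iw=0$ for $1\le i<s$. Let $F_0$ consist of those $(x,y)\in F$ for which $y$ is a density point of the section $F_x$. By the theorems of Lebesgue and Fubini, $|F\setminus F_0|=0$. For $(x,y)\in F_0$ we have
$$|\partial_yw(x,y+\eta)|\lesssim\operatorname{dist}(y+\eta,F_x)^{s-1}=o(|\eta|^{s-1}).$$
Thus, if $z_c\in F_0$, the first estimate in (2.2) improves to $|c'-c|=o(\gamma^s)$, and $\lambda(t(c))=0$.

Now let $O\supset F\setminus F_0$ be open, and let $\lambda(t(c))>\varepsilon$. Then $z_c\in O$. There are values $c'\in C$, with $t(c')$ arbitrarily close to $t(c)$, such that $|c'-c|^{d_1}>\varepsilon|t(c')-t(c)|$. Apply Lemma 2.1 with $h=\gamma$. Over the set found there, keep the part of the layer within vertical distance $\gamma/2$ of the graph of $r_c$. Its volume is
$$\gtrsim\gamma^{1+m/\sigma}\gtrsim|c'-c|^{d_1}>\varepsilon|t(c')-t(c)|.$$
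By (2.2), this part shrinks to $z_c$ as $t(c')\to t(c)$. We choose $c'$ so that it lies in $O$.

Apply the covering lemma to the intervals with centre $t(c)$ and radius $|t(c')-t(c)|$. Disjoint intervals correspond to disjoint layers. Hence $|\{\lambda>\varepsilon\}|\lesssim|O|/\varepsilon$, and $|O|$ can be made arbitrarily small. □

**2.3. Critical Points of Finite Order.** Here only boundedly many thick layers can lie above one point of $U$.

**Lemma 2.3.** *If the order $p$ is even, then $C$ has at most one element. If it is odd, then $\dim C\le m/(p\sigma)$.*

*Proof.* We may assume $\partial_y^pw\ge1/M$. For $c,c'\in C$, Taylor's formula gives
$$c'-c=\frac{\partial_y^pw(x_c,\eta)}{p!}\big(r_{c'}(x_c)-r_c(x_c)\big)^p\tag{2.4}$$
with some $\eta\in Y$. If $p$ is even, then $c'\ge c$, and by symmetry $c'=c$.

Let $p$ be odd. By (2.4), $c<c'$ implies $r_c<r_{c'}$. Consider $N$ disjoint intervals $(c_\nu,c_\nu')$ with endpoints in $C$ and lengths in $[\delta,2\delta]$. We claim that
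$$N\lesssim\delta^{-m/(p\sigma)}.\tag{2.5}$$
By (2.4) and Lemma 2.1, there is $h\sim\delta^{1/p}$ such that each set
$$A_\nu=\{x\in U:\ r_{c_\nu'}(x)-r_{c_\nu}(x)\ge h/2\}$$
has measure $\gtrsim h^{m/\sigma}$.

Fix $x$. The intervals $(r_{c_\nu}(x),r_{c_\nu'}(x))$ with $x\in A_\nu$ are disjoint and have length at least $h/2$. By the mean value theorem, each contains a point at which $|\partial_yw(x,\cdot)|\le4\delta/h\lesssim h^{p-1}$. If there are $p(k+1)$ such intervals, we can select $p$ of these points with mutual distances at least $kh/2$. The divided difference of $\partial_yw(x,\cdot)$ at the selected points is $O(k^{1-p})$. It also equals a value of $\partial_y^pw/(p-1)!$, so $k\lesssim1$. Thus the sets $A_\nu$ have bounded overlap, which proves (2.5).

Let $\theta>m/(p\sigma)$ and $\varepsilon>0$. For every nonisolated $c\in C$ choose $c'\in C$ with $0<|c'-c|<\varepsilon$. Apply the covering lemma to the intervals with centre $c$ and radius $|c'-c|$. Using (2.5) for dyadic $\delta$, we find for the selected intervals
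$$\sum|c'-c|^\theta\lesssim\varepsilon^{\theta-m/(p\sigma)}.$$
Since $C$ has only countably many isolated points, $\mathcal H^\theta(C)=0$. □

**2.4. Dimension Estimates.** An odd order is at least $3$. Taking the countable union from Subsection 2.1, we obtain the following result from Lemmata 2.2 and 2.3.

**Theorem 2.4.** *Let $s,\sigma>1$ be nonintegers, $G\subset\mathbb R^n$ open, and $w\in C^s_{\rm loc}(G)$. Then $C_\sigma(w)$ is the union of an $\mathcal H^{d_1}$-null set and a set of dimension at most $d_2$. The second set is countable if $s<3$.*

For $s<3$, the exponent $d_1$ decreases from the classical value $n/s$ to $1/s$ as $\sigma$ runs from $1$ to $\infty$. The shape problem corresponds to $\sigma=s$.

**Corollary 2.5.** *In the setting of Subsection 1.1 we have $\dim\mathcal C\le d$, with $d$ from (0.1). If $s<3$ or $n\le4$, then $d=(s+n-1)/s^2$ and $\mathcal H^d(\mathcal C)=0$.*

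*Proof.* Let $w$ be as in Lemma 1.3, and let $\Omega$ be positive with $\Gamma\subset G$. At a zero of the flux, the radial and the tangential derivatives of $w$ vanish. Hence $\mathcal C\subset C_s(w)$, up to at most one value, and Theorem 2.4 applies. If $s<3$ or $m\le3$, then $d_2<d_1$. □

## 3. Sharpness of the Estimates

**3.1. Model Functions.** Let again $s,\sigma>1$ be nonintegers. A *model* consists of a function $w\in C^s_{\rm loc}(\mathbb R^m\times\mathbb R)$ and a compact set $K$ with the following properties.

- **(M1)** For $x\notin(0,1)^m$, the value $w(x,y)$ depends only on $y$.
- **(M2)** Every level set $\{w=c\}$ is the graph of a function $r_c$, and $c\mapsto r_c$ is continuous into $C^\sigma(\mathbb R^m)$.
- **(M3)** We have $\nabla w=0$ on $K$ and $\partial_yw>0$ off $K$. The projection of $K$ to $\mathbb R^m$ is a null set.
- **(M4)** For every $c\in w(K)$, we have $\int_{(0,1)^m}\big(\partial_yw(x,r_c(x))\big)^{-2}dx=\infty$.

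In particular, $w(K)=C_\sigma(w)$. We say that an exponent $e>0$ is *realized* if two conditions hold. First, for each $\theta<\min\{e,1\}$ there is a model in which $w(K)$ is a Cantor set of dimension greater than $\theta$. Second, if $e>1$, there is a model in which $w(K)$ is an interval of positive length.

Both constructions use an integer $L\ge9$ and $\ell=1/(2L)$. Divide $[0,1]^m$ into $L^m$ equal cubes, and let $Q_q$, $1\le q\le L^m$, be the concentric closed cubes of side $\ell$. Choose smooth functions $0\le\varphi_q\le1$, equal to $1$ near $Q_q$ and supported in the concentric cube of side $3/(4L)$. All $\varphi_q$ vanish on a common subset of $[0,1]^m$ of measure at least $1/4$. Below, constants may depend on $L$ and on the other parameters of the construction, but not on the generation $j$ or the level $c$.

We use two standard facts. If the derivatives of a function of each order $i\le\lfloor s\rfloor+1$ are $O(a\varrho^{-i})$, with $\varrho\le1$, then its $C^s$-norm is $O(a\varrho^{-s})$. If $N\ge2$ similarities of ratio $\delta$ map a compact interval onto disjoint subintervals, then their attractor is a Cantor set of dimension $\log N/\log(1/\delta)$, see [9, Chapter 4].

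**3.2. A Model with Flat Critical Points.** We fill the unit cube with thin boxes. As the level increases, the level surface crosses all boxes of one layer in turn and then moves on to the next layer.

**Lemma 3.1.** *The exponent $d_1$ is realized.*

*Proof.* Put $P=\lceil(2L)^\sigma\rceil$, $h=1/(2P)$ and $N=L^mP$. Then $h\le\ell^\sigma/2$. Choose
$$0<\delta\le\delta_0:=\min\{1/N,\ h^s/2\}.\tag{3.1}$$

*The pattern.* Divide $[0,1]$ into $P$ equal intervals, and let $Y_0<\dots<Y_{P-1}$ be the concentric closed intervals of length $h$. For $1\le\nu\le N$ define
$$S_\nu(t)=\frac13+\frac{\nu-1/2}{3N}+\delta\Big(t-\frac12\Big),\qquad I_\nu=S_\nu([0,1])\subset(0,1).$$
For fixed $q$, the intervals $I_{q+iL^m}$, $0\le i<P$, are disjoint and increasing in $i$, because $L^m/(3N)>\delta$. Hence there is a smooth function $W_q:\mathbb R\to\mathbb R$ with $W_q'>0$ which is the identity outside a compact subset of $(0,1)$ and maps each $Y_i$ affinely onto $I_{q+iL^m}$. Set
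$$W(x,y)=y+\sum_q\varphi_q(x)\big(W_q(y)-y\big).$$
Then $\partial_yW>0$ and $W-y\in C_c^\infty((0,1)^n)$. The level sets of $W$ have the form $y=c+\Xi(x,c)$ with $\Xi\in C_c^\infty((0,1)^n)$.

*The iteration.* Start with $w_0=y$ and with the unit cube as the box of generation $0$. The boxes of generation $j$ will be disjoint translates of $[0,\ell^j]^m\times[0,h^j]$. On each of them, in normalized coordinates $(\xi,\eta)\in[0,1]^n$, we will have $w_j=c_0+\delta^j\eta$ with a constant $c_0$ depending on the box. Define
$$w_{j+1}=c_0+\delta^jW(\xi,\eta)$$
on these boxes, and $w_{j+1}=w_j$ elsewhere. The copies of the sets $Q_q\times Y_i$ form generation $j+1$, and $w_{j+1}$ has the required form on them. Every $w_j$ is smooth with $\partial_yw_j>0$. Since $h\le\ell$,
$$\|w_{j+1}-w_j\|_{C^s}\lesssim(\delta h^{-s})^j\le2^{-j}.$$
Let $w=\lim w_j$, and let $K$ be the set of points which lie in a box of every generation.

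Property (M1) is clear. Near a point outside $K$, the function $w$ equals some $w_j$. On $K$ we have $\nabla w=\lim\,(0,(\delta/h)^j)=0$. The projections of generation $j$ to $\mathbb R^m$ and to the $y$-axis have measures $2^{-mj}$ and $2^{-j}$. This proves (M3), and shows that $w$ is strictly increasing in $y$.

*The level sets.* Let $r_{j,c}$ describe $\{w_j=c\}$. The boxes of generation $j$ on which $w_j$ takes the value $c$ have disjoint bases, since $w_j$ is strictly increasing in $y$. Over each such base,
$$r_{j+1,c}-r_{j,c}=h^j\,\Xi\big(\xi,(c-c_0)/\delta^j\big),$$
and the difference vanishes elsewhere. Therefore
$$\|r_{j+1,c}-r_{j,c}\|_{C^\sigma}\lesssim(h\ell^{-\sigma})^j\le2^{-j}\tag{3.2}$$
uniformly in $c$. Each difference is continuous in $c$ with values in $C^\sigma$, and (M2) follows.

Let $c=w(z)$ with $z\in K$, and consider the box of generation $j$ containing $z$. On its boundary $w=w_j$, so the graph of $r_c$ over its base stays in the box. Where all $\varphi_q(\xi)$ vanish, $\partial_yw=(\delta/h)^j$ in the box. The integral in (M4) is thus at least $\frac14(\ell^mh^2/\delta^2)^j$ for every $j$. Since
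$$\ell^mh^2/\delta^2\ge\ell^mh^2N^2=2^{-m-2}L^m>1,$$
it is infinite.

*The critical values.* The images under $w$ of the boxes of generation $j$ are the intervals $S_{\nu_1}\circ\dots\circ S_{\nu_j}([0,1])$. By compactness, $w(K)$ is the attractor of $S_1,\dots,S_N$. If $\delta=1/N$, the intervals $S_\nu([1/3,2/3])$ tile $[1/3,2/3]$, so $w(K)=[1/3,2/3]$. If $\delta<1/N$, they are disjoint subintervals, and $w(K)$ is a Cantor set of dimension $\log N/\log(1/\delta)$.

As $L\to\infty$, we have $\log N/\log L\to m+\sigma$ and $\log(h^{-s})/\log L\to s\sigma$. For $\delta=\delta_0/2$, the dimension therefore tends to $\min\{d_1,1\}$. If $d_1>1$ and $L$ is large, (3.1) allows $\delta=1/N$. □

**3.3. A Model with Cubic Critical Points.** For the second exponent we insert a function of Whitney type into a cubic polynomial.

**Lemma 3.2.** *If $s\le2\sigma$, then the exponent $d_2$ is realized.*

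*Proof.* This time put
$$N=L^m,\qquad0<\delta\le\delta_0:=\min\{1/N,\ \ell^{3\sigma}/8\},\qquad h=\delta^{1/3}\le\ell^\sigma/2,$$
and
$$\beta=1-(1-h^2)\sum_q\varphi_q,\qquad V=\sum_q\frac qN\,\varphi_q.$$
Iterating the passage from $[0,1]^m$ to the cubes $Q_q$ gives generations of cubes of side $\ell^j$. Their intersection $K_0$ is a compact null set.

Start with $b_0=1$ and $v_0=0$. On a cube of generation $j$, with normalized coordinate $\xi$, we will have $b_j=h^{2j}$ and $v_j=c_0$ for a constant $c_0$. Put
$$b_{j+1}=h^{2j}\beta(\xi),\qquad v_{j+1}=c_0+\delta^jV(\xi)$$
there, and change nothing elsewhere. The $C^s$-norms of both increments are $\lesssim(h^2\ell^{-s})^j\le4^{-j}$. The limits $b,v\in C^s$ satisfy $b>0$ off $K_0$, while $b=0$ and $\nabla v=0$ on $K_0$. Hence
$$w(x,y)=y^3+b(x)y+v(x),\qquad K=K_0\times\{0\}$$
satisfy (M1) and (M3).

For $a\ge0$, let $R(a,t)$ be the real root of $y^3+ay=t$. It is continuous, it is smooth away from $(0,0)$, and $R(\mu^2a,\mu^3t)=\mu R(a,t)$ for $\mu>0$. Under this scaling, every derivative of positive order is homogeneous of negative degree. Each of them is therefore bounded on $\{a\ge h^2\}$.

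The functions $r_{j,c}=R(b_j,c-v_j)$ are smooth in $(x,c)$ and converge pointwise to $r_c=R(b,c-v)$. On a cube of generation $j$,
$$r_{j+1,c}-r_{j,c}=h^j\big[R(\beta(\xi),t-V(\xi))-R(1,t)\big],\qquad t=(c-c_0)/\delta^j.$$
The bracket has compact support in $\xi\in(0,1)^m$. It is bounded together with each of its $\xi$-derivatives, uniformly in $t\in\mathbb R$. Thus (3.2) holds again, which proves (M2).

Let $c=v(x_0)$ with $x_0\in K_0$. On at least a quarter of the cube of generation $j$ containing $x_0$, we have $b=h^{2j}$ and $|c-v|\le2\delta^j$. There $|r_c|^3\le2h^{3j}$, and hence $\partial_yw(x,r_c(x))\le6h^{2j}$. Property (M4) follows from
$$\ell^mh^{-4}\ge\ell^mN^{4/3}=(L^{1/3}/2)^m>1.$$

Finally, $w(K)=v(K_0)$ is the attractor of the maps $t\mapsto q/N+\delta t$, $1\le q\le N$. It is an interval if $\delta=1/N$, and a Cantor set of dimension $\log N/\log(1/\delta)$ otherwise. For $\delta=\delta_0/2$, this dimension tends to $\min\{d_2,1\}$ as $L\to\infty$. If $d_2>1$ and $L$ is large, we may take $\delta=1/N$. □

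Consequently, the dimension bound of Theorem 2.4 is sharp whenever $s<3$ or $s\le2\sigma$.

**3.4. Cantor Sets and Arcs of Optimal Domains.** It remains to transfer the models to the sphere.

**Theorem 3.3.** *Let $n\ge2$, let $s>2$ be a noninteger, and let $d$ be given by (0.1). For every $\theta<\min\{d,1\}$ there are data as in Subsection 1.1, a Cantor set $C\subset\mathbb R$ with $\dim C>\theta$, and positive domains $\Omega_c$, $c\in C$, with offsets $c$. Their radial functions depend continuously on $c$ in $C^s(\mathbb S)$. If $d>1$, then $C$ can instead be an interval of positive length.*

*In all cases one can take $B$ to be the closed unit ball, $u_d=0$, and either $f=0$ or $g=0$.*

*Proof.* Take a model with $\sigma=s$ from Lemma 3.1 or 3.2, according to which exponent is larger. Put $C=w(K)$, and choose $a$ with $|r_c|\le a$ for all $c\in C$. Let $\chi$ be a stereographic projection from $\mathbb S$ minus a pole onto $\mathbb R^m$, and let $\zeta$ be as in Example 1.6. On the ball $D$ of radius $2a+4$, set
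$$f=0,\qquad g(\rho\hat x)=\zeta(\rho)\,w\big(\chi(\hat x),\rho-a-3\big).\tag{3.3}$$
Let $\Omega_c$ have the radial function $a+3+r_c\circ\chi$. By (M1) and (M2), $g$ and these radial functions extend across the pole with regularity $C^s$, and the dependence on $c$ is continuous.

Since $g=c$ on $\partial\Omega_c$, the state is the constant $c$. Thus $J(\Omega_c)=0$, the domain is stationary, and its offset is $c$. Its flux is $-\partial_yw(\chi,r_c\circ\chi)$. By (M3) the flux is nonzero almost everywhere, and by (M4) its reciprocal is not even in $L^2(\mathbb S)$. So $\Omega_c$ is positive.

Replacing the data $(0,g)$ by $(\Delta g,0)$ subtracts $g$ from every state. This changes neither $J$, nor the offsets, nor the fluxes, because $g=0$ on $B$. □

Together with Corollary 2.5, the theorem shows that the supremum of $\dim\mathcal C$ over all data is $\min\{d,1\}$. For the regularity used in [6], we obtain the following criterion.

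**Corollary 3.4.** *Let $s=2+\alpha$ with $0<\alpha<1$. Data with a continuous, nonconstant arc of positive domains exist if and only if*
$$n-1>(1+\alpha)(2+\alpha).$$
*Continuity may be understood in $C(\mathbb S)$ or in $C^{2,\alpha}(\mathbb S)$. In particular, there is no such arc for $n=2,3$, while there is one for every $\alpha$ if $n\ge7$.*

*Proof.* The inequality is equivalent to $d>1$, and then Theorem 3.3 provides the arc. If $d\le1$, then $|\mathcal C|=0$ by Corollary 2.5, and Lemma 1.4 excludes it. □

**Remark 3.5.** The construction (3.3), with the model of Lemma 3.1, also works for $1<s<2$. The form (1.3) is still the second variation at $\Omega_c$. Indeed, let $u_\varepsilon$ be the state for $r+\varepsilon\,dr$. Since $g\in C^1$, the harmonic function $(u_\varepsilon-c)/\varepsilon$ has boundary values $-\omega\,dr+o(1)$. So does $x\mapsto du[dr](\mu_\varepsilon x)$, where $\mu_\varepsilon\to1$ is chosen to map the perturbed domain into $\Omega_c$. The maximum principle and interior estimates give
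$$J(r+\varepsilon\,dr)=\frac{\varepsilon^2}2\int_B\|\nabla du[dr]\|^2\,dx+o(\varepsilon^2).$$
The integral is positive for $0\ne dr\in C^s(\mathbb S)$, since $\omega$ has a zero and is nonzero almost everywhere. Hence arcs of minimizers with positive second variation exist whenever $s(s-1)<n-1$. This covers every $1<s<2$ in three dimensions, and $1<s<(1+\sqrt5)/2$ in the plane.

**Remark 3.6.** For noninteger $s>3$, Theorem 3.3 gives arcs of positive domains when $d>1$. Theorem 2.4 and Lemma 1.4 exclude them when $d<1$, and also when $d_1=1>d_2$. We have not decided the remaining borderline case $n-1=3s$ with $s>4$, which requires $n\ge14$. It does not affect the dimension formula.
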